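# Asymptotically optimal inequalities among the $b$-symbol distances of cyclic codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cyclic $[n,k]$ code over $\mathbb F_q$ has two weight hierarchies: its generalized Hamming weights and its $b$-symbol distances $d_1<\dots<d_k$. Shi, Zhu and Helleseth stated two inequalities for the second hierarchy that mirror classical inequalities for the first, namely $(q^b-q)d_b\ge (q^b-1)d_{b-1}$ and $d_b\ge\sum_{i<b}\lceil d_1/q^i\rceil$. We show that the former is false for every $q$ and every $b\ge4$, and we find its asymptotically optimal replacement. For fixed $q$ and $a\to\infty$, uniformly in $b>a$, the infimum of $d_b/d_a$ over cyclic codes of dimension at least $b$ is $1+(1+o(1))\min\{1,(b-a)/a\}\,q^{-a}$. The codes used for this have low rate. For the latter inequality we construct, over every fixed field, cyclic codes with rate tending to $1$ and $d_1\to\infty$ that meet it within a factor $1+o(1)$ for all $b=o(\sqrt n/\log^2 n)$.

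**Keywords:** $b$-symbol metric, generalized Hamming weight, cyclic code, Griesmer Bound, $b$-symbol MDS code

## 1 Introduction

Generalized Hamming weights go back to Helleseth, Kløve and Mykkeltveit [7, 9], and they became a standard tool after Wei [18] applied them to the wire-tap channel of Type II. The weights $\mathbf d_1,\dots,\mathbf d_k$ of a linear code constrain one another. Two basic relations are $(q^r-q)\mathbf d_r\ge(q^r-1)\mathbf d_{r-1}$ and $\mathbf d_r\ge\sum_{i<r}\lceil \mathbf d_1/q^i\rceil$; see [8, 18].

The $b$-symbol metric models a storage device that reads $b$ adjacent symbols at a time. It is due to Cassuto and Blaum [3] for $b=2$ and to Yaakobi, Bruck and Siegel [19] in general. The latter authors proved that binary cyclic codes of dimension at least two satisfy $d_2\ge\lceil 3d_1/2\rceil$. Further work includes a Singleton Bound [4], a Plotkin Bound [20], a Griesmer Bound [12] and codes attaining it [10], and the weight distributions of special cyclic codes [14, 15, 17, 21].

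Shi, Zhu and Helleseth [16] compared the two metrics. For a cyclic $[n,k]$ code $C$ and $b\le k$, they proved that $d_b(C)\ge\mathbf d_b(C)$ and that

$$d_b(C)\ge\sum_{i=0}^{b-1}\left\lceil \frac{d_1(C)}{q^i}\right\rceil. \tag{1}$$

Their Lemma 27, which they attribute to [15, Inequality (42)], also asserts that

$$(q^b-q)\,d_b(C)\ge(q^b-1)\,d_{b-1}(C). \tag{2}$$

As far as we know, these are still the strongest published general lower bounds of one distance of a cyclic code in terms of another (compare [12, Section I-B]). We ask how far inequalities of this kind can go. For $1\le a<b$, put

$$\rho_q(a,b)=\inf\left\{\frac{d_b(C)}{d_a(C)}\ \middle|\ C\text{ is a cyclic code over }\mathbb F_q,\ \dim C\ge b\right\}.$$

We first show that (2) fails for every $q$ and every $b\ge4$, and also for $b=3$ if $q$ is not prime (Theorem 10). This concerns the statement as given in [16]. We make no claim about its formulation in [15], and the proof of (1) in [16] does not depend on it. We then prove a lower bound and give a matching construction. For fixed $q$ and $a\to\infty$, uniformly in $b>a$, they yield

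$$\rho_q(a,b)=1+(1+o(1))\min\left\{1,\frac{b-a}{a}\right\}q^{-a} \tag{3}$$

(Theorem 13). Thus the relative growth of order $q^{-a}$ that the generalized weights achieve in one step may take the $b$-symbol distances on the order of $a$ steps. As a consequence, the largest $a$-symbol distance of an $a$-symbol MDS cyclic code of dimension greater than $a$ is $(1+o(1))\,aq^a$ (Corollary 15).

Finally we turn to (1). Simplex codes attain it for all $b\le k$, but their rate tends to zero, so one might hope for a better bound at high rate. We show that no constant factor can be gained, even for codes whose rate tends to $1$ and whose redundancy is $O(d_1\log n)$, the order guaranteed for BCH codes (Theorem 18 and Corollary 19).

Section 2 fixes the notation and collects basic facts. Section 3 contains the bounds and the constructions. Section 4 lists what remains open.

## 2 Preliminaries

We use the following conventions.

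- $\mathbb F_q$ is the field with $q$ elements and $p$ is its characteristic. $\mathrm{Tr}$ is the trace from the extension field under discussion to $\mathbb F_q$.
- A vector $\mathbf c$ of length $n$ is identified with the sequence $(c_i)_{i\in\mathbb Z}$ of period $n$. Its *$b$-window at $i$* is $(c_i,\dots,c_{i+b-1})$.
- $\tau$ is the shift, $(\tau\mathbf c)_i=c_{i+1}$.
- Codes are linear. The length of a cyclic code need not be coprime to $q$.

### 2.1 The $b$-symbol metric

For $b\ge1$, the weight $w_b(\mathbf c)$ is the number of $i$ modulo $n$ at which the $b$-window of $\mathbf c$ is nonzero. We put $w_0(\mathbf c)=0$. For a nonzero code $C$, let $d_b(C)$ be the least value of $w_b$ on $C\setminus\{\mathbf 0\}$. So $d_1(C)$ is the Hamming distance. We write $d_b$ when the code is clear, and we set $r_b(\mathbf c)=w_{b+1}(\mathbf c)-w_b(\mathbf c)$.

The next lemma says that the $b$-symbol weight hierarchy is concave. Its first part can also be read off from the run formula in [16, Theorem 2].

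**Lemma 1.** *Every vector $\mathbf c$ satisfies $r_0(\mathbf c)\ge r_1(\mathbf c)\ge\dots\ge0$. Hence, for every nonzero code and all $b,e>a$,*

$$d_b-d_a\ge\min\left\{1,\frac{b-a}{e-a}\right\}(d_e-d_a).$$

*Proof.* The number $r_b(\mathbf c)$ counts the $i$ for which $c_i=\dots=c_{i+b-1}=0$ and $c_{i+b}\ne0$. If $i$ is counted by $r_{b+1}(\mathbf c)$, then $i+1$ is counted by $r_b(\mathbf c)$. So $b\mapsto w_b(\mathbf c)$ is nondecreasing and concave. Both properties pass to the minimum $d_b$. Monotonicity gives the inequality for $b\ge e$, and concavity gives it for $b<e$. ∎

We also need a variant of [16, Lemma 16].

**Lemma 2.** *Let $C$ be an $[n,k]$ code, let $1\le s\le k$, and let $e\ge s$. Then there is $\mathbf c\in C$ with $w_e(\mathbf c)=d_e(C)$ such that $\mathbf c,\tau\mathbf c,\dots,\tau^{s-1}\mathbf c$ are linearly independent.*

*Proof.* If $d_e(C)<n$, then any word attaining $d_e(C)$ has $e$ consecutive zeros. If $d_e(C)=n$, then all nonzero words attain it, and one of them vanishes on $k-1$ consecutive positions. In both cases we obtain a minimizing word $\mathbf c$ and an index $i$ with $c_i=\dots=c_{i+s-2}=0$ and $c_{i+s-1}\ne0$. The matrix $(c_{i+u+v})_{0\le u,v<s}$ is zero above its antidiagonal and nonzero on it, so it is invertible. ∎

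### 2.2 Cyclic codes

The following facts are standard.

- **(F1)** A nonzero word of a cyclic $[n,k]$ code has no $k$ consecutive zeros. Hence $d_b=n$ for $b\ge k$ [16, Theorem 23].
- **(F2)** An $[n,k]$ code satisfies $d_b\le n-k+b$ for $1\le b\le k$ [4]. It is called *$b$-symbol MDS* if equality holds.
- **(F3)** Let $\alpha$ be primitive in $\mathbb F_{q^a}$, and let $S_a=\{(\mathrm{Tr}(\lambda\alpha^i))_i\mid\lambda\in\mathbb F_{q^a}\}$. This is a cyclic $[q^a-1,a]$ code. The $a$-windows of any nonzero word run exactly once through $\mathbb F_q^a\setminus\{\mathbf 0\}$ [11, Chapter 8].
- **(F4)** Let $\gcd(n,q)=1$ and $2\le\delta\le n$. A cyclic code whose zeros include $\delta-1$ consecutive powers of a primitive $n$-th root of unity has Hamming distance at least $\delta$. If $n\mid q^u-1$, then there is such a code (a BCH code) of redundancy at most $u(\delta-1)$ [13, Chapter 7].
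- **(F5)** If $H$ is a subgroup of $\mathbb F_Q^*$ and $\chi$ is a nontrivial additive character of $\mathbb F_Q$, then $|\sum_{x\in H}\chi(x)|\le\sqrt Q$. Indeed, the sum is an average of Gauss sums [11, Chapter 5].

### 2.3 The $r$-th generalized Hamming metric

The weight $\mathbf d_r(C)$ is the least support size of an $r$-dimensional subcode of $C$. For a cyclic $[n,k]$ code and $1\le b\le k$, we have

$$\sum_{i=0}^{b-1}\left\lceil \frac{d_1(C)}{q^i}\right\rceil\le\mathbf d_b(C)\le d_b(C). \tag{4}$$

The first inequality is the Griesmer Bound for a subcode restricted to its support. The second is [16, Theorem 17].

## 3 The inequalities among the $b$-symbol distances of cyclic codes

Sections 3.1–3.3 treat the ratio $d_b/d_a$. Section 3.4 treats Inequality (1) and is independent of them.

### 3.1 A lower bound on $d_b/d_a$

Let $P_s$ be the space of polynomials over $\mathbb F_q$ of degree less than $s$. We start from a Plotkin-type averaging identity. Its case $a=1$ is [16, Theorem 7].

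**Lemma 3.** *Let $\mathbf c\in\mathbb F_q^n$ and $a,s\ge1$. Let $H_i$ be the $a\times s$ matrix $(c_{i+u+v})_{0\le u<a,\ 0\le v<s}$. Then*

$$\sum_{f\in P_s}w_a(f(\tau)\mathbf c)=\sum_{i=0}^{n-1}\left(q^s-q^{s-\operatorname{rank}H_i}\right).$$

*Exactly $w_{a+s-1}(\mathbf c)$ of the matrices $H_0,\dots,H_{n-1}$ are nonzero.*

*Proof.* The $a$-window of $f(\tau)\mathbf c$ at $i$ is the product of $H_i$ and the coefficient vector of $f$. It therefore vanishes for exactly $q^{s-\operatorname{rank}H_i}$ polynomials $f$. The entries of $H_i$ are the entries of the $(a+s-1)$-window of $\mathbf c$ at $i$. ∎

For a given $a\ge1$, write

$$\varepsilon_t=\frac{1-q^{-t}}{q^a-1}\qquad(t\ge1).$$

**Lemma 4.** *Let $C$ be a cyclic $[n,k]$ code, and let $a,t\ge1$ with $a+t\le k$. Then $d_{2a+t-1}\ge(1+\varepsilon_t)\,d_a$.*

*Proof.* Take $\mathbf c$ from Lemma 2 with $s=a+t$ and $e=a+s-1$. For every nonzero $f\in P_s$, the vector $f(\tau)\mathbf c$ is a nonzero codeword. Each $H_i$ has rank at most $a$, so Lemma 3 gives

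$$(q^{a+t}-1)\,d_a\le(q^{a+t}-q^t)\,d_{2a+t-1}.$$

It remains to note that $(q^{a+t}-1)/(q^{a+t}-q^t)=1+\varepsilon_t$. ∎

Concavity turns this long-range inequality into one for all $b>a$.

**Theorem 5.** *Let $C$ be a cyclic $[n,k]$ code over $\mathbb F_q$, and let $1\le a<b\le k$. For every integer $t\ge1$,*

$$d_b(C)\ge\left(1+\min\left\{1,\frac{b-a}{a+t-1}\right\}\frac{1-q^{-t}}{q^a-1}\right)d_a(C).$$

*Proof.* If $a+t\le k$, combine Lemma 4 with Lemma 1 for $e=2a+t-1$.

Otherwise put $u=k-a$, so that $1\le u<t$. By (F1) and Lemma 4,

$$d_k=n=d_{2a+u-1}\ge(1+\varepsilon_u)\,d_a.$$

The function $(1-q^{-x})/x$ is decreasing for $x>0$. Lemma 1 with $e=k$ therefore gives

$$d_b-d_a\ge(b-a)\frac{\varepsilon_u}{u}\,d_a\ge(b-a)\frac{\varepsilon_t}{t}\,d_a\ge\frac{b-a}{a+t-1}\,\varepsilon_t\,d_a.$$

This implies the claim. ∎

**Remark 6.** For $a=1$ and $t=b-1$, Theorem 5 is (1) without the ceilings. For $a=b-1$ and $t=1$, it reads

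$$d_b-d_{b-1}\ge\frac{1}{b-1}\cdot\frac{q-1}{q^b-q}\,d_{b-1}.$$

Inequality (2) is the same statement without the factor $1/(b-1)$. In particular, (2) is true for $b=2$.

Counting the matrices $H_i$ of low rank gives a little more. We record the first case.

**Proposition 7.** *Every cyclic code of dimension at least $3$ satisfies $d_3\ge\left(1+\frac1{2q^2}\right)d_2$.*

*Proof.* Take $\mathbf c$ from Lemma 2 with $s=e=3$. Put $\Delta=d_3-d_2$ and $r=r_3(\mathbf c)$. Then $w_4(\mathbf c)=d_3+r$, and $r\le r_2(\mathbf c)=d_3-w_2(\mathbf c)\le\Delta$.

The word $\mathbf c$ has $r$ windows $(0,0,0,\beta)$ and $r$ windows $(\beta,0,0,0)$ with $\beta\ne0$. For $a=2$ and $s=3$, these give matrices $H_i$ of rank one. By Lemma 3,

$$(q^3-1)\,d_2\le(q^3-q)(d_2+\Delta+r)-2r(q^2-q).$$

Dividing by $q-1$, we obtain $d_2\le(q^2+q)\Delta+(q^2-q)r\le2q^2\Delta$. ∎

### 3.2 Cyclic codes with a slowly growing hierarchy

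Suppose that $C_1$ and $C_2$ are cyclic codes of coprime lengths $n_1$ and $n_2$. Adding their words as periodic sequences gives a cyclic code $C_1+C_2$ of length $n_1n_2$. Hamming weights of codes with composite parity-check polynomials are a classical subject; see for instance [6]. In the $b$-symbol metric, adding $S_a$ moves the whole hierarchy by $a$ places.

**Theorem 8.** *Let $q^a>2$. Let $D$ be a cyclic $[\ell,\kappa]$ code over $\mathbb F_q$ with $1\le\kappa\le a$ and $\gcd(\ell,q^a-1)=1$. Then $C=S_a+D$ is a cyclic $[\ell(q^a-1),\,a+\kappa]$ code, and*

$$d_{a+j}(C)=\ell(q^a-2)+d_j(D)\qquad\text{for all }j\ge0.$$

*Proof.* Let $h$ be the monic minimal polynomial of $\alpha$. It has degree $a$, and $h(\tau)$ annihilates $S_a$. The order of $\alpha$ is greater than $1$ and coprime to $\ell$, so $h$ is coprime to $x^\ell-1$. Hence $h(\tau)$ is invertible on $D$. In particular the sum $S_a+D$ is direct, which gives the dimension.

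Let $\mathbf c=\mathbf s+\mathbf u\ne\mathbf 0$ with $\mathbf s\in S_a$ and $\mathbf u\in D$. If one summand is zero, then $\mathbf c$ has no $a$ consecutive zeros by (F1). In that case $w_{a+j}(\mathbf c)$ equals the length of $C$.

Suppose that both summands are nonzero, and put $\mathbf u'=h(\tau)\mathbf c=h(\tau)\mathbf u$. Each $u'_i$ equals $c_{i+a}$ plus a linear combination of $c_i,\dots,c_{i+a-1}$. So the $(a+j)$-window of $\mathbf c$ at $i$ vanishes if and only if both of the following hold:

1. $(s_i,\dots,s_{i+a-1})=-(u_i,\dots,u_{i+a-1})$;
2. $u'_i=\dots=u'_{i+j-1}=0$.

The second condition is empty for $j=0$. In all cases it holds for exactly $\ell-w_j(\mathbf u')$ residues $i$ modulo $\ell$, where $\mathbf u'$ is regarded as a word of $D$. Fix one such residue. The right-hand side of the first condition is then a fixed vector, and it is nonzero by (F1). By (F3), the first condition holds for exactly one residue modulo $q^a-1$. The Chinese Remainder Theorem now gives

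$$w_{a+j}(\mathbf c)=\ell(q^a-1)-\bigl(\ell-w_j(\mathbf u')\bigr).$$

As $\mathbf u$ runs through the nonzero words of $D$, so does $\mathbf u'$. Taking the minimum proves the theorem. ∎

For $1\le\ell\le a$ with $\gcd(\ell,q^a-1)=1$, let $C_{a,\ell}=S_a+\mathbb F_q^\ell$. Its dual is generated by the product of $x^\ell-1$ and a primitive polynomial, as in Fire's burst-correcting codes [5]. Since $d_j(\mathbb F_q^\ell)=\min\{j,\ell\}$, Theorem 8 gives, for $q^a>2$,

$$d_b(C_{a,\ell})=\ell(q^a-2)+\min\{b-a,\ell\}\qquad(b\ge a). \tag{5}$$

**Example 9.** The binary code $C_{3,3}$ has parameters $[21,6]$, with $d_3=18$ and $d_4=19$. Both distances are attained by

$$000001010110011101111,$$

the sum of the periodic sequences $1001011\cdots$ and $100\cdots$. Inequality (2) would require $14\cdot19\ge15\cdot18$, that is, $266\ge270$.

**Theorem 10.** *Suppose that $b\ge4$, or that $b=3$ and $q$ is not prime. Then some cyclic code over $\mathbb F_q$ of dimension greater than $b$ violates (2).*

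*Proof.* Put $a=b-1$ and $N=q^a-1$. Let $D$ be as in Theorem 8, with $\kappa\ge2$ and $\delta=d_1(D)$. Then $C=S_a+D$ has dimension greater than $b$, and it satisfies $d_{b-1}=\ell(N-1)$ and $d_b=d_{b-1}+\delta$. Hence

$$X:=(q^b-1)d_{b-1}-(q^b-q)d_b=\bigl((q-1)\ell-q\delta\bigr)N-(q-1)\ell.$$

We choose $D$ so that $X>0$. For $\kappa\le p$, let $R_\kappa=\{(f(i))_{i\in\mathbb F_p}\mid f\in P_\kappa\}$. This is a cyclic $[p,\kappa]$ code of Hamming distance $p-\kappa+1$, and its length is coprime to $N$.

- If $q$ is not prime, take $D=R_2$. Then $X=(q-p)N-(q-1)p>0$, because $q-p\ge p$ and $N>q-1$.
- If $q=p$ is odd and $a\ge3$, take $D=R_3$. Then $X=pN-(p-1)p>0$.
- If $q=2$ and $a\ge4$, take $D=\mathbb F_2^4$. Then $X=2N-4>0$.

The remaining case, $q=2$ and $a=3$, is Example 9. ∎

### 3.3 The best constant

The codes $C_{a,\ell}$ have dimension at most $2a$. The next lemma shows that their slow growth is not caused by the small dimension.

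**Lemma 11.** *Let $q^a>2$, $1\le\ell\le a$ and $\gcd(\ell,q^a-1)=1$. There are cyclic codes $C'$ of arbitrarily large dimension such that, for all $b>a$,*

$$\frac{d_b(C')}{d_a(C')}\le1+\min\left\{1,\frac{b-a}{\ell}\right\}\frac1{q^a-2}.$$

*If $p\nmid\ell$, their lengths are coprime to $q$.*

*Proof.* Let $C=C_{a,\ell}$ and $n=\ell(q^a-1)$. Take a prime $m>n$ and put $N=(q^m-1)/(q-1)$. Modulo a prime divisor $\pi$ of $N$, the order of $q$ is $1$ or $m$. In the first case $\pi=m$, and in the second $\pi\equiv1\pmod m$. Therefore $\gcd(N,n)=1$. Also $\gcd(N,q)=1$.

Let $\beta\in\mathbb F_{q^m}$ have order $N$. It has degree $m>a$ over $\mathbb F_q$. Consider the cyclic $[N,m]$ code $S=\{(\mathrm{Tr}(\lambda\beta^i))_i\mid\lambda\in\mathbb F_{q^m}\}$, and fix a nontrivial additive character $\psi$ of $\mathbb F_q$. In a word with $\lambda\ne0$, the number of $a$-windows equal to a given $\mathbf y\in\mathbb F_q^a$ is

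$$q^{-a}\sum_{f\in P_a}\psi\Bigl(-\sum_jf_jy_j\Bigr)\sum_{i=0}^{N-1}\psi\bigl(\mathrm{Tr}(\lambda f(\beta)\beta^i)\bigr)\le Nq^{-a}+q^{m/2}.$$

Here we applied (F5) to the terms with $f\ne0$. For all large $m$, the right-hand side is at most $N/(q^a-1)$.

Let $C'=C+S$, which has dimension at least $m$. By the Chinese Remainder Theorem, a word $\mathbf c+\mathbf s$ with $\mathbf c\in C$ and $\mathbf 0\ne\mathbf s\in S$ has at most $nN/(q^a-1)=\ell N$ zero $a$-windows. Its $a$-symbol weight is thus at least $N(n-\ell)=Nd_a(C)$. The words with $\mathbf s=\mathbf 0$ are the $N$-fold repetitions of the words of $C$. Hence $d_a(C')=Nd_a(C)$ and $d_b(C')\le Nd_b(C)$. Now apply (5). ∎

We want $\ell$ to be close to $a$.

**Lemma 12.** *Fix $q$. As $a\to\infty$, there is a prime $\ell\le a$ with $\ell=(1-o(1))a$ and $\ell\nmid q(q^a-1)$.*

*Proof.* Let $\ell\le a$ be a prime dividing $q^a-1$, and let $e$ be the order of $q$ modulo $\ell$. Then $e\mid a$, $\ell\mid q^e-1$ and $\ell\equiv1\pmod e$. For a given $e$, the number of such primes is at most

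$$\min\{e\log_2q,\ a/e\}\le\sqrt{a\log_2q}.$$

Since $a$ has $a^{o(1)}$ divisors, at most $a^{1/2+o(1)}$ primes are excluded, counting $p$. For each fixed $\eta\in(0,1)$, the interval $((1-\eta)a,a]$ contains $(\eta+o(1))a/\ln a$ primes by the Prime Number Theorem. For large $a$, one of them is not excluded. ∎

**Theorem 13.** *Let $1\le a<b$ and $q^a>2$. For every integer $t\ge1$ and every positive integer $\ell\le a$ coprime to $q^a-1$,*

$$\min\left\{1,\frac{b-a}{a+t-1}\right\}\frac{1-q^{-t}}{q^a-1}\ \le\ \rho_q(a,b)-1\ \le\ \min\left\{1,\frac{b-a}{\ell}\right\}\frac1{q^a-2}. \tag{6}$$

*For fixed $q$ and $a\to\infty$, uniformly in $b>a$,*

$$\rho_q(a,b)=1+(1+o(1))\min\left\{1,\frac{b-a}{a}\right\}q^{-a}.$$

*This asymptotic formula still holds if the infimum is restricted to codes whose length is coprime to $q$ and whose dimension exceeds any prescribed function of $a$ and $b$.*

*Proof.* The bounds (6) are Theorem 5 and Lemma 11. Take $t=\lceil\log_qa\rceil$ and take $\ell$ from Lemma 12. With $\mu=\min\{1,(b-a)/a\}$, the bounds give

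$$\frac{a}{a+t-1}\left(1-\frac1a\right)\frac{\mu}{q^a}\ \le\ \rho_q(a,b)-1\ \le\ \frac a\ell\cdot\frac{\mu}{q^a-2}.$$

Both sides are $(1+o(1))\mu q^{-a}$, with error terms independent of $b$. The last assertion holds because $p\nmid\ell$ and the dimension in Lemma 11 is arbitrarily large. ∎

**Remark 14.** In particular,

$$\rho_q(b-1,b)=1+\frac{1+o(1)}{b\,q^{b-1}}.$$

So (2) overstates the guaranteed increment $d_b-d_{b-1}$ by a factor asymptotic to $(1-1/q)\,b$. The bounds can also be close for small $a$. For even $q$, Proposition 7 and (6) with $a=\ell=2$ give

$$1+\frac1{2q^2}\le\rho_q(2,3)\le1+\frac1{2q^2-4}.$$

The $a$-symbol MDS families of [4] have $a$-symbol distance at most $2a+1$. Theorem 13 shows how large this distance can be for cyclic codes.

**Corollary 15.** *Fix $q$. As $a\to\infty$, the largest value of $d_a(C)$ among $a$-symbol MDS cyclic codes $C$ over $\mathbb F_q$ of dimension greater than $a$ is $(1+o(1))\,aq^a$.*

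*Proof.* Such a code satisfies $d_{a+1}\le d_a+1$ by (F2). Hence $1/d_a\ge\rho_q(a,a+1)-1$, which gives the upper bound. By (5), the code $C_{a,\ell}$ has $d_a=\ell(q^a-2)=n-k+a$. Choosing $\ell$ as in Lemma 12 gives the lower bound. ∎

### 3.4 The Griesmer-type bound at high rate

The construction has two steps. We first build a cyclic code of low rate that nearly attains (1), using the cyclic form of concatenation of Berlekamp and Justesen [1]. We then enlarge it without lowering its Hamming distance.

We fix the following data.

- $m$ is a positive even integer, $Q=q^m$, and $\alpha$ is a primitive element of $\mathbb F_Q$.
- $M=Q+1$ if $q$ is even, and $M=(Q+1)/2$ if $q$ is odd. In both cases $M$ is an odd divisor of $Q+1$, so $\gcd(M,Q-1)=1$.
- $n=(Q-1)M$.
- $L$ is an even integer with $2\le L\le M/3$, and $d=LQ(1-1/q)$.

Let $\zeta\in\mathbb F_{Q^2}$ have order $M$. Since $\zeta^Q=\zeta^{-1}$, the polynomial $g(x)=\prod_{|j|<L/2}(x-\zeta^j)$ lies in $\mathbb F_Q[x]$. It generates a cyclic $[M,M-L+1]$ code $A$ over $\mathbb F_Q$, whose Hamming distance is at least $L$ by (F4). As $\deg g=L-1$, the coefficient vector $\mathbf g\in A$ is supported on exactly $L$ consecutive positions.

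Define an $\mathbb F_q$-linear map $\varphi:\mathbb F_Q^M\to\mathbb F_q^n$ by $\varphi(\mathbf v)_i=\mathrm{Tr}(\alpha^iv_i)$. We have $\tau\varphi(\mathbf v)=\varphi(\alpha\,\tau\mathbf v)$. Therefore $E=\varphi(\mathbb F_Q^M)$ and $C_0=\varphi(A)$ are cyclic codes.

**Lemma 16.** *The map $\varphi$ is injective and $d_1(C_0)=d$. For every $b\ge1$,*

$$d_b(C_0)\le\left(1+\frac{b-1}{L}\right)\sum_{i=0}^{b-1}\frac d{q^i}.$$

*Proof.* Let $W_j$ be the $\mathbb F_q$-span of $v_j,\alpha v_{j+1},\dots,\alpha^{b-1}v_{j+b-1}$. As $i$ runs through the residues modulo $n$ with $i\equiv j\pmod M$, the element $\lambda=\alpha^i$ runs once through $\mathbb F_Q^*$. The $b$-window of $\varphi(\mathbf v)$ at $i$ vanishes exactly when $\lambda$ is orthogonal to $W_j$ under the trace form. Hence

$$w_b(\varphi(\mathbf v))=Q\sum_{j=0}^{M-1}\left(1-q^{-\dim W_j}\right).$$

For $b=1$, this is $Q(1-1/q)$ times the Hamming weight of $\mathbf v$, which proves the first two claims. For $\mathbf v=\mathbf g$, at most $L+b-1$ of the spaces $W_j$ are nonzero, and each has dimension at most $b$. So $w_b(\varphi(\mathbf g))\le(L+b-1)Q(1-q^{-b})$, which is the stated bound. ∎

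The second step uses the fact that $E$ is defined by parity checks of weight at most three. These are the familiar checks for linearity of a function, as in [2].

**Lemma 17.** *For every $\mathbf c\in\mathbb F_q^n\setminus E$, there is an $\mathbb F_q$-linear combination $T$ of at most three powers of $\tau$ such that $TE=\{\mathbf 0\}$ and $T\mathbf c\ne\mathbf 0$.*

*Proof.* For $\mathbf x\in\mathbb F_q^n$, write $x(\lambda,j)=x_i$, where $\alpha^i=\lambda$ and $i\equiv j\pmod M$. Put $x(0,j)=0$. Then $\mathbf x\in E$ if and only if each function $x(\cdot,j)$ is $\mathbb F_q$-linear on $\mathbb F_Q$.

For $\mu\in\mathbb F_Q$, define $\sigma_\mu$ by $(\sigma_\mu\mathbf x)(\lambda,j)=x(\mu\lambda,j)$. We have $\sigma_0=0$. For $\mu\ne0$ we have $\sigma_\mu=\tau^e$, where $\alpha^e=\mu$ and $M\mid e$. Consider the operators

$$T_{\gamma,\mu}=\sigma_{\gamma+\mu}-\gamma\sigma_1-\sigma_\mu\qquad(\gamma\in\mathbb F_q,\ \mu\in\mathbb F_Q).$$

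They all annihilate $\mathbf x$ if and only if $x(\gamma\lambda+\nu,j)=\gamma\,x(\lambda,j)+x(\nu,j)$ for all $\gamma,\lambda,\nu,j$. To see this, put $\nu=\mu\lambda$ when $\lambda\ne0$; the identity is automatic when $\lambda=0$. So the common kernel of the $T_{\gamma,\mu}$ is $E$, and one of them does not annihilate $\mathbf c$. ∎

**Theorem 18.** *With $m,n,L,d$ as above, there is a cyclic $[n,k]$ code $C$ over $\mathbb F_q$ with $d_1(C)=d$ and $n-k\le7md$ such that, for all $1\le b\le k$,*

$$\sum_{i=0}^{b-1}\left\lceil\frac d{q^i}\right\rceil\le\mathbf d_b(C)\le d_b(C)\le\left(1+\frac{b-1}{L}\right)\sum_{i=0}^{b-1}\frac d{q^i}.$$

*Proof.* We have $3d\le MQ(1-1/q)\le n$ and $n\mid q^{2m}-1$. By (F4), there is a cyclic code $B$ of length $n$ with $d_1(B)\ge3d$ and $\dim B\ge n-6md$. Since $\gcd(n,q)=1$, the algebra $\mathbb F_q[x]/(x^n-1)$ is semisimple. Hence $B=(B\cap E)\oplus B'$ for some cyclic code $B'$, and $B'\cap E=\{\mathbf 0\}$.

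Put $C=C_0\oplus B'$. Using $\dim E=mM$ and $L\le d$, we get

$$k\ge m(M-L+1)+(n-6md-mM)\ge n-7md.$$

Let $\mathbf c=\mathbf c_0+\mathbf c'$ with $\mathbf c_0\in C_0$ and $\mathbf 0\ne\mathbf c'\in B'$. Then $\mathbf c\notin E$, so we may take $T$ from Lemma 17. The vector $T\mathbf c=T\mathbf c'$ is a nonzero word of $B$. Therefore

$$3w_1(\mathbf c)\ge w_1(T\mathbf c)\ge3d.$$

Together with Lemma 16, this gives $d_1(C)=d$. The upper bound on $d_b(C)$ follows from $C_0\subseteq C$ and Lemma 16. The lower bounds are (4). ∎

**Corollary 19.** *For every fixed $q$, there is a sequence of cyclic $[n,k]$ codes over $\mathbb F_q$ with $n\to\infty$, $k/n\to1$, $d_1=\Theta(n/\log^2n)$ and $n-k=O(d_1\log n)$, such that*

$$d_b=(1+o(1))\,\mathbf d_b=(1+o(1))\sum_{i=0}^{b-1}\frac{d_1}{q^i}$$

*whenever $b=o(\sqrt n/\log^2n)$.*

*Proof.* Let $m\to\infty$ through even values, so that $m=\Theta(\log n)$ and $M=\Theta(\sqrt n)$. Let $L$ be the largest even integer not exceeding $M/m^2$. Then $L=\Theta(\sqrt n/\log^2n)$ and $d=\Theta(n/m^2)$. Theorem 18 gives $n-k\le7md=O(n/m)$, and its factor $1+(b-1)/L$ tends to $1$ when $b=o(L)$. ∎

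**Remark 20.** For fixed $a<b$, these codes satisfy

$$\frac{d_b}{d_a}\to\frac{1-q^{-b}}{1-q^{-a}}<1+\frac1{q^a-1}.$$

So in the range $b\ge2a$, formula (3) remains true when the infimum is restricted to codes of rate at least $R$, for any fixed $R<1$.

## 4 Conclusions and open problems

For a fixed field, we determined the least possible relative growth $d_b/d_a-1$ of a cyclic code up to a factor $1+o(1)$ as $a\to\infty$ (Theorem 13). For consecutive indices it is smaller, by a factor of order $b$, than the growth guaranteed for generalized Hamming weights. The two hierarchies therefore obey different laws, and (2) should be replaced by Theorem 5. In contrast, neither (1) nor $d_b\ge\mathbf d_b$ can be improved by a constant factor for fixed $q$ and $b$, even when the rate tends to $1$ (Corollary 19).

We leave three questions open.

1. What is the exact value of $\rho_q(a,b)$ for $a\ge2$? In particular, Theorem 10 does not decide (2) when $b=3$ and $q$ is prime.
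2. Does (3) hold for codes of high rate when $a<b<2a$? Our counterexamples to (2) all have dimension $O(\log n)$.
3. For fixed $q$ and $b\ge3$, can (1) hold with exact equality for cyclic codes with rate tending to $1$ and $d_1\to\infty$?

## References

[1] E. R. Berlekamp, J. Justesen, Some long cyclic linear binary codes are not so bad, IEEE Trans. Inf. Theory, **20**(3), (1974), 351–356.

[2] M. Blum, M. Luby, R. Rubinfeld, Self-testing/correcting with applications to numerical problems, J. Comput. Syst. Sci., **47**(3), (1993), 549–595.

[3] Y. Cassuto, M. Blaum, Codes for symbol-pair read channels, IEEE Trans. Inf. Theory, **57**(12), (2011), 8011–8020.

[4] B. Ding, T. Zhang, G. Ge, Maximum distance separable codes for $b$-symbol read channels, Finite Fields Appl., **49**, (2018), 180–197.

[5] P. Fire, A class of multiple-error-correcting binary codes for non-independent errors, Sylvania Report RSL-E-2, (1959).

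[6] T. Helleseth, The weight enumerator polynomials of some classes of codes with composite parity-check polynomials, Discrete Math., **20**, (1977), 21–31.

[7] T. Helleseth, T. Kløve, J. Mykkeltveit, The weight distribution of irreducible cyclic codes with block lengths $n_1((q^l-1)/N)$, Discrete Math., **18**(2), (1977), 179–211.

[8] T. Helleseth, T. Kløve, Ø. Ytrehus, Generalized Hamming weights of linear codes, IEEE Trans. Inf. Theory, **38**(3), (1992), 1133–1140.

[9] T. Kløve, The weight distribution of linear codes over $GF(q^l)$ having generator matrix over $GF(q)$, Discrete Math., **23**(2), (1978), 159–168.

[10] S. Kurz, Linear codes for $b$-symbol read channels attaining the Griesmer bound, arXiv:2507.07728, (2025).

[11] R. Lidl, H. Niederreiter, Finite Fields, 2nd ed., Cambridge University Press, (1997).

[12] G. Luo, M. F. Ezerman, C. Güneri, S. Ling, F. Özbudak, Griesmer bound and constructions of linear codes in $b$-symbol metric, arXiv:2401.04941, (2024).

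[13] F. J. MacWilliams, N. J. A. Sloane, The Theory of Error-Correcting Codes, North-Holland, (1977).

[14] G. Sac Himelfarb, M. Schwartz, On the $b$-symbol weight distribution of dual Melas codes and a Poisson randomness postulate, arXiv:2610.38017, (2026).

[15] M. Shi, F. Özbudak, P. Solé, Geometric approach to $b$-symbol Hamming weights of cyclic codes, IEEE Trans. Inf. Theory, **67**(6), (2021), 3735–3751.

[16] M. Shi, H. Zhu, T. Helleseth, The connections among Hamming metric, $b$-symbol metric, and $r$-th generalized Hamming metric, arXiv:2109.13764, (2021).

[17] G. Vega, The $b$-symbol weight distributions of all semiprimitive irreducible cyclic codes, arXiv:2206.03459, (2022).

[18] V. K. Wei, Generalized Hamming weights for linear codes, IEEE Trans. Inf. Theory, **37**(5), (1991), 1412–1418.

[19] E. Yaakobi, J. Bruck, P. H. Siegel, Constructions and decoding of cyclic codes over $b$-symbol read channels, IEEE Trans. Inf. Theory, **62**(4), (2016), 1541–1551.

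[20] M. Yang, J. Li, K. Feng, Construction of cyclic and constacyclic codes for $b$-symbol read channels meeting the Plotkin-like bound, arXiv:1607.02677, (2016).

[21] H. Zhu, M. Shi, The $b$-symbol weight distribution of irreducible cyclic codes and related consequences, arXiv:2203.11567, (2022).
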